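\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\piv}{\mathrm{piv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\bG}{\overline{G}}
\newcommand{\upool}{u^{\mathrm{pool}}}

\title{Electing Large Committees: How Should Approval Voters Vote?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
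In the model of blockchain elections due to Benhaim, Hemenway Falk and Tsoukalas, $n$ voters with private Gaussian signals use approval voting to fill $k$ seats from $m$ independently honest or malicious candidates, with ties broken adversarially. The optimal strategy was known only for one voter, or for voters who share their signals. We determine it to leading order for \emph{every} number of voters, when $k$ is proportional to $m$ and voters have equal stakes and equally precise signals. Each voter should compare her signal on each candidate with an explicit threshold. The electorate then performs like one observer who sees the $r$-th highest signal on every candidate, for the best $r$. No strategy profile, however asymmetric, randomized or dependent across candidates, gains more than $o(m)$ honest seats, uniformly in $n$. For fixed $n$ and signal strength, and priors bounded away from $0$ and $1$, the gain is $O(\sqrt m)$ and every nearly optimal profile casts nearly these ballots. This gives a sharp threshold for when an honest supermajority can be elected. With arbitrary stakes and precisions, judging candidates separately remains optimal up to $O(m^{5/6})$ seats when the total precision is bounded. The upper bounds come from parallel repetition arguments, one of which has a rate independent of the number of players.
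\end{abstract}

\section{Introduction}

A blockchain that delegates block production to a committee is safe only while a supermajority of the committee is honest. Some chains choose the committee by approval voting. Token holders mark the candidates they trust, and the candidates with the most marks take the seats. The holders want the same outcome, but each knows little about the candidates. The security of the chain therefore depends on how well the election combines their information.

\citet{BFT} made this question precise. They showed that a lone voter should approve her $k$ best candidates, and that the same holds when all signals are shared. For several voters with private signals, they showed that this rule can be suboptimal, and they found numerically that even a one-parameter family of strategies has several narrow local optima. They regarded the general optimization as intractable and proved instead that simple strategies succeed once the electorate is large enough. This left open what a \emph{given} electorate can achieve, and how it should vote.

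\subsubsection*{Research Questions}

What is the best way for $n$ voters to fill in their ballots? For which electorates does any strategy yield a reliably honest committee? And how much is lost by casting approval ballots instead of sharing signals?

\subsubsection*{Summary of Model}

We use the model of \citet{BFT}. Candidates are honest independently, each voter has a private Gaussian signal about each candidate, and ties are resolved against honest candidates. A ballot may be any function of the voter's whole signal vector. Voters may follow different plans and may share randomness. We study large committees, with $k$ proportional to $m$. The number of voters is arbitrary: it may be two, or far larger than $m$.

\subsubsection*{Summary of Results}

Our main result, Theorem~\ref{thm:main}, concerns voters with equal stakes and equally precise signals. It gives an explicit profile and an explicit number $U$ of seats, both computed by solving $n$ monotone equations. The profile seats $U-O(\sqrt k)$ honest candidates. No profile seats more than $U+o(m)$, and this error term is uniform over the number of voters, the signal strength and the priors. When $n$ and the signal strength are fixed, and the priors and $k/m$ stay away from $0$ and $1$, the error is $O(\sqrt m)$, which is the order of the random fluctuations. In that setting the optimal ballots are also essentially unique, up to near-ties between quotas (Theorem~\ref{thm:unique}).

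It follows that the value of $U/k$ decides whether a large committee can be made secure. If $U/k$ exceeds the honest share required by the consensus protocol, failure is exponentially unlikely in $k$. If it falls short by a fixed margin, every profile fails with probability tending to one (Corollary~\ref{cor:security}).

The same theorems explain when simple strategies work, for such an electorate of fixed size. With equal priors, the limiting performance of a common threshold has exactly $n$ peaks, and the highest is optimal among all profiles (Corollary~\ref{cor:peaks}). Approving a fixed number of top candidates is then optimal too, provided the number is right (Corollary~\ref{cor:cardinal}). With two or more voters and two large groups of candidates with different priors, every strategy that approves candidates in order of posterior probability loses a constant fraction of the seats (Corollary~\ref{cor:sincere}). Finally, with equal priors, a large and weakly informed electorate should approve half of the candidates, whatever the ratio $k/m$, and its $n$ voters are worth $2n/\pi$ pooled signals (Corollary~\ref{cor:pool}).

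The main difficulty is that candidates compete for seats, so a ballot can use the signal on one candidate to decide the vote on another. Theorem~\ref{thm:decouple} shows that such links are worth only $O(m^{5/6})$ seats. It allows any stakes, priors and precisions, with a constant that depends only on the total precision of the electorate.

Throughout, ``optimal'' means optimal up to these lower-order terms. We do not find the exact optimum for a small committee. Section~\ref{sec:discussion} discusses this and other limitations. All proofs are in the Appendix.

\section{Literature Review}

The closest work is \citet{BFT}. Their main theorem bounds the failure probability by $2m^2e^{-\delta^2n/2}$ when enough honest candidates have an advantage $\delta$ in approval probability. That bound requires $n$ to be at least of order $\delta^{-2}\log m$, and it places no limit on what better strategies could do. Other epistemic studies of approval-based committees take the distribution of ballots as given \citep{CKKK,ALY}. \citet{AO} study strategic approval voting with common values and a single winner.

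Strategic voting on a single yes-or-no question goes back to \citet{AB}, and \citet{McL} observed that an optimal profile is an equilibrium when interests are common. \citet{DM} characterize the symmetric cutoff equilibrium for continuous signals. As \citet{DOS} emphasize, a jury that uses a common cutoff acts on an order statistic of the signals. We use this known interpretation. In decentralized detection, identical rules are asymptotically optimal for many sensors \citep{T88,SSGY}, and exactly optimal for two Gaussian sensors \citep{IT}. We need a quantitative statement of this kind for a fixed quota, and we prove it directly (Proposition~\ref{prop:one}). Our main contribution is the passage from one decision to a committee, where the quota is itself an outcome of the election and ballots may link all candidates.

That passage uses ideas from parallel repetition \citep{Raz}, including its concentration form \citep{Rao}, the case of independent questions \citep{BRRRS}, and the multiplayer case \citep{DHVY}. Conditioning on a few random coordinates is also the method of \citet{Mon} and \citet{RT}, and our use of moments is in the spirit of \citet{IK}. The usual arguments pay for the total length of all players' answers, so they weaken as $n$ grows. We remove this dependence with Gaussian transport \citep{Tal}. For fixed $n$, we reach the scale $\sqrt m$ by showing that the optimal rule has only quadratic regret in a perturbed game.

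\section{Preliminaries}

\begin{definition}[Approval voting]
There are $n$ voters with stakes $w_i>0$, $m$ candidates, and $1\le k<m$ seats. Voter $i$ casts a ballot $(B_{i1},\dots,B_{im})\in\{0,1\}^m$. Candidate $j$ has score $S_j=\sum_i w_iB_{ij}$. The $k$ candidates with the highest scores are elected, with ties broken in favor of malicious candidates.
\end{definition}

\begin{definition}[Honest committee]
Let $N$ be the number of honest candidates elected. Given a fault tolerance $\beta\in(0,1)$, the election \emph{succeeds} if $N\ge(1-\beta)k$.
\end{definition}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bPhi=1-\Phi$, and $\logit x=\log\frac{x}{1-x}$. Total variation distance and relative entropy are $\TV$ and $\KL$. Logarithms are natural.

\section{Model}

\subsection{Types and Signals}

The type $\theta_j$ of candidate $j$ is $1$ (honest) with probability $p_j\in(0,1)$, and $0$ (malicious) otherwise. Voter $i$ observes
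\[
X_{ij}=d_{ij}\theta_j+\xi_{ij},\qquad j=1,\dots,m,
\]
where $d_{ij}>0$ and $\xi_{ij}\sim\mathcal N(0,1)$. All types and noise terms are independent, and all parameters are public. This is the model of \citet{BFT} after rescaling, with $d_{ij}=(p_h-p_m)/\sigma_{ij}$ in their notation.

The \emph{total precision} is $D^2=\sum_i\max_jd_{ij}^2$. The electorate is \emph{symmetric} if $w_i=1$ and $d_{ij}=d$ for all $i,j$. Priors may still differ across candidates.

\subsection{Classes of Voting Strategies}

\begin{definition}[Profiles]
A \emph{profile} $A$ specifies each voter's ballot as a measurable function of her signals and of a random seed. The seed may be shared, and is independent of types and signals. We write $N_A$ for the resulting number of honest seats.
\end{definition}

\begin{definition}[Separate and sincere voting]
A profile is \emph{separate} if $B_{ij}=\one\{X_{ij}>\tau_{ij}\}$ for constants $\tau_{ij}\in[-\infty,\infty]$. It is \emph{sincere} if no voter ever approves one candidate while omitting another whose posterior $\Pr[\theta_j=1\mid X_{ij}]$ is higher.
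\end{definition}

The two classes studied by \citet{BFT} are both sincere. In \emph{threshold voting}, a voter approves all candidates whose posterior exceeds a fixed level. In \emph{cardinal voting}, she approves a fixed number of candidates with the highest posteriors. We impose no cap on ballot length unless we say so. Our upper bounds on $N_A$ therefore hold under every cap.

\section{Analysis}

We first express $N$ in terms of score cutoffs. We then solve the problem for one candidate and one cutoff, show that the election reduces to this problem, and assemble the optimal profile.

\subsection{Counting Honest Seats}

Let $H_r$ and $M_r$ be the numbers of honest and malicious candidates with score at least $r$.

\begin{lemma}[Cutoffs]\label{lem:cut}
For every $r$, we have $N\ge\min\{H_r,k-M_r\}$. If $N\ge1$, equality holds when $r$ is the lowest score of an elected honest candidate.
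\end{lemma}

A minimum is at most a weighted average, so for every $\lambda\in[0,1]$,
\begin{equation}\label{eq:lagrange}
\min\{H_r,k-M_r\}\le\lambda k+W_{r,\lambda},\qquad
W_{r,\lambda}=\sum_{j=1}^m(\theta_j-\lambda)\one\{S_j\ge r\}.
\end{equation}
The multiplier $\lambda$ acts as the price of a seat.

\subsection{Special Case: One Candidate}

The \emph{one-candidate problem} has a type $\theta$ with prior $p$ and signals $X_1,\dots,X_n$. Voter $i$ uses a \emph{local rule} $b_i:\R\to[0,1]$: she approves with probability $b_i(X_i)$, randomizing independently of the others. The common payoff is $(\theta-\lambda)\one\{\sum_iw_iB_i\ge r\}$. Let $P$ be the law of $(\theta,X_1,\dots,X_n)$, and let $P_0,P_1$ be the laws given $\theta$. We call a law $Q$ a \emph{product tilt} of $P$ if $dQ/dP$ is proportional to $\prod_iK_i(X_i)$ for some functions $K_i:\R\to[0,1]$.

Suppose the electorate is symmetric and $r\in\{1,\dots,n\}$. The $r$-th highest of $n$ standard normal variables has density and tail
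\[
g_r(x)=r\binom nr\phi(x)\bPhi(x)^{r-1}\Phi(x)^{n-r},\qquad \bG_r(x)=\int_x^\infty g_r .
\]
The log-likelihood ratio of the $r$-th highest signal is
\[
\Lambda_r(x)=\log\frac{g_r(x-d)}{g_r(x)}.
\]
Both $\log\Phi$ and $\log\bPhi$ have negative second derivatives. Hence $\Lambda_r'\ge d$, strictly if $n\ge2$, and $\Lambda_r$ is an increasing bijection of $\R$.

\begin{proposition}[One candidate]\label{prop:one}
Let the electorate be symmetric, let $1\le r\le n$ and $p,\lambda\in(0,1)$, and put $\tau^*=\Lambda_r^{-1}(\logit\lambda-\logit p)$.
\begin{enumerate}
\item Up to null sets, the unique optimal local rules are $b_i(x)=\one\{x>\tau^*\}$ for all $i$.
\item Under a product tilt $Q$, no local rules beat these by more than $C\,\TV(Q,P)^2$ in expected payoff. For fixed $n$ and $d$, the constant $C$ is uniform over $(p,\lambda)$ in compact subsets of $(0,1)^2$.
\end{enumerate}
\end{proposition}

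\subsection{General Case: Many Candidates}

Proposition~\ref{prop:one} bounds the expectation of $W_{r,\lambda}$ for a fixed $r$. This is not enough, for two reasons. A profile might do very well half of the time and badly otherwise. Also, the cutoff in Lemma~\ref{lem:cut} depends on the ballots. The next two results handle these possibilities.

\begin{proposition}[Repetition for a fixed electorate]\label{prop:rep}
Let the electorate be symmetric, with all $p_j\in[\eta,1-\eta]$ for some $\eta>0$. Let $P^j$ be the one-candidate law for candidate $j$, and let $B^*_{ij}=\one\{X_{ij}>\tau_j\}$ for fixed numbers $\tau_j$. Suppose the functions $f_j=f_j(\theta_j,B_{\cdot j},B^*_{\cdot j})\in[-1,1]$ satisfy
\[
\E_Qf_j\le b\,\TV(Q,P^j)^2
\]
whenever $Q$ is a product tilt of $P^j$ and $B_{\cdot j}$ is generated by local rules. Then, for every profile and every $x>0$,
\[
\Pr\Big[\sum_jf_j\ge x\Big]\le2e^{-cx^2/m},
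\]
where $c>0$ depends only on $n,d,\eta,b$.
\end{proposition}

The second result applies to every electorate. Let $v_j(r,\lambda)$ be the optimal expected payoff in the one-candidate problem for $j$. Let $\mathcal R$ be the finite set of possible scores, and define
\[
V_r=\min_{0\le\lambda\le1}\Big\{\lambda k+\sum_jv_j(r,\lambda)\Big\},\qquad V=\max_{r\in\mathcal R}V_r .
\]

\begin{theorem}[Separate voting suffices]\label{thm:decouple}
For all $n,m,k$ and all stakes, priors and precisions:
\begin{enumerate}
\item Some separate profile satisfies $\Pr[N<V-2-x]\le2e^{-2x^2/m}$ for all $x>0$.
\item Every profile $A$ satisfies $\E(N_A-V)^+\le\big(5+2e^{D^2/2}\big)m^{5/6}$.
\end{enumerate}
\end{theorem}

The proof of (ii) reveals all votes on a small random sample of candidates, which essentially determines $N$. Each voter thereby discloses a little about her signal on a typical other candidate. Summed over many voters, this disclosure can be large. We show that a voter's disclosure matters only in proportion to her precision, which is why $n$ does not appear in the bound.

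\subsection{The Optimal Strategy (Main Result)}

From here to the end of Section~\ref{sec:security}, the electorate is symmetric.

\begin{definition}[Quota profiles]\label{def:quota}
For $1\le r\le n$, define $\lambda_r\in(0,1)$ and thresholds $\tau_1,\dots,\tau_m$ by
\[
\tau_j=\Lambda_r^{-1}(\logit\lambda_r-\logit p_j),\qquad
\sum_j\big[p_j\bG_r(\tau_j-d)+(1-p_j)\bG_r(\tau_j)\big]=k .
\]
In the profile $A_r$, every voter approves $j$ exactly when her signal on $j$ exceeds $\tau_j$. Put
\[
U_r=\sum_jp_j\bG_r(\tau_j-d),\qquad U=\max_{1\le r\le n}U_r,
\]
and let $A^*$ be a profile $A_r$ with $U_r=U$.
\end{definition}

The sum defining $\lambda_r$ falls continuously and strictly from $m$ to $0$ as $\lambda_r$ increases, so the solution exists and is unique. Under $A_r$, a candidate collects at least $r$ votes exactly when his posterior, given the $r$-th highest signal, exceeds $\lambda_r$. On average $k$ candidates do so, and $U_r$ of them are honest.

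\begin{theorem}[Optimal voting (Main Result)]\label{thm:main}
Let the electorate be symmetric.
\begin{enumerate}
\item For all $x>0$, $\Pr[N_{A^*}<U-x]\le2e^{-x^2/(2k)}$.
\item Suppose $k/m$ and all $p_j$ lie in $[\eta,1-\eta]$, where $\eta>0$. There are $C,c>0$, depending only on $n,d,\eta$, such that every profile $A$ satisfies
\[
\Pr[N_A\ge U+x]\le Ce^{-cx^2/m}\qquad\text{for all }x>0 .
\]
\item For all $n,m,k,d$ and all priors, every profile $A$ satisfies $\E(N_A-U)^+\le7m^{53/54}$.
\end{enumerate}
\end{theorem}

The scale $\sqrt m$ in (ii) cannot be reduced. By Lemma~\ref{lem:cut} and the central limit theorem for $(H_r,M_r)$, the profile $A^*$ itself exceeds $U+\sqrt m$ with probability bounded away from zero as $m\to\infty$. Part (iii) is informative only asymptotically. Its role is to show that $U$ remains the right answer however $n$, $d$ and the priors vary with $m$.

\begin{theorem}[Uniqueness]\label{thm:unique}
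Under the assumptions of Theorem~\ref{thm:main}(ii), for every $\delta\in(0,1)$ there are $C,\eps>0$, depending only on $n,d,\eta,\delta$, with the following property. For every profile $A$, with probability at least $1-Ce^{-\eps m}$, one of the following holds:
\begin{enumerate}
\item $N_A<U-\eps m$;
\item for some $r$ with $U_r\ge U-\delta m$, the ballots differ in at most $\delta m$ entries from those that $A_r$ casts on the same signals.
\end{enumerate}
\end{theorem}

\subsection{Threshold and Cardinal Voting Revisited}

Suppose all priors equal $p$, and write $\kappa=k/m$. Then $A_r$ uses a single threshold $\tau^{(r)}$, given by
\[
p\,\bG_r(\tau^{(r)}-d)+(1-p)\,\bG_r(\tau^{(r)})=\kappa .
\]
Its honest share and its approval rate are
\[
u_r=\frac{p}{\kappa}\,\bG_r(\tau^{(r)}-d),\qquad
q_r=p\,\bPhi(\tau^{(r)}-d)+(1-p)\,\bPhi(\tau^{(r)}).
\]
Put $u^*=\max_ru_r=U/k$, and call $r$ \emph{optimal} if $u_r=u^*$. In the next two corollaries $n,d,p,\kappa$ are fixed and $m\to\infty$.

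\begin{corollary}[The $n$ peaks]\label{cor:peaks}
Let priors be equal, and let all voters use one signal threshold $\tau$. Then $N/k$ converges in probability to a limit $u(\tau)$. This function has exactly $n$ strict local maxima. They lie at $\tau^{(n)}<\dots<\tau^{(1)}$, and $u(\tau^{(r)})=u_r$.
\end{corollary}

This is the large-committee counterpart of the multiple local optima plotted by \citet{BFT}. Each peak belongs to one quota.

\begin{corollary}[Ballot length]\label{cor:cardinal}
Let priors be equal.
\begin{enumerate}
\item If $r$ is optimal and every voter approves her top $\lfloor q_rm\rfloor$ candidates, then $\E(U-N)^+=O(\sqrt m)$.
\item Let $q<q_r$ for every optimal $r$, and cap ballots at $qm$ approvals. Then there are $C,\eps>0$ such that every profile satisfies $\Pr[N\ge U-\eps m]\le Ce^{-\eps m}$.
\end{enumerate}
\end{corollary}

For $n=1$ we have $q_1=\kappa$, which agrees with the exact single-voter result of \citet{BFT}. Unequal priors lead to a different conclusion.

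\begin{corollary}[Sincere voting is suboptimal]\label{cor:sincere}
Assume the setting of Theorem~\ref{thm:main}(ii) with $n\ge2$. Suppose two fixed priors $p<p'$ are each held by at least $\eta m$ candidates. Then there are $C,\eps>0$, independent of $m$, such that every sincere profile satisfies $\Pr[N\ge U-\eps m]\le Ce^{-\eps m}$.
\end{corollary}

All voters know the prior. If each gives it full weight, the election counts it too heavily. The optimal profile corrects for this by requiring a \emph{higher} posterior from a candidate with a better public reputation.

\section{Efficiency vs.\ Security: Comparison of Mechanisms}\label{sec:security}

\subsection{Committee Size and Lotteries}

\begin{corollary}[Security threshold]\label{cor:security}
Let the electorate be symmetric and let $\eps>0$.
\begin{enumerate}
\item If $U\ge(1-\beta+\eps)k$, then $A^*$ fails with probability at most $2e^{-\eps^2k/2}$.
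\item If $U\le(1-\beta-\eps)k$, then every profile succeeds with probability at most $7m^{53/54}/(\eps k)$. Under the assumptions of Theorem~\ref{thm:main}(ii), this probability is also at most $Ce^{-c\eps^2k}$.
\item Let priors be equal, fix $n,d,p,\kappa$, and suppose $\gamma=\logit u^*-\logit(1-\beta)>0$. As $m\to\infty$, every profile fails with probability at least $\exp(-(1+o(1))\gamma^2m/8)$.
\end{enumerate}
\end{corollary}

With equal priors, a uniform lottery seats an honest share $p$ on average, and optimal voting raises the limiting share to $u^*>p$. If $u^*=1-\beta+\eps$, then $2\eps^{-2}\log(2/\alpha)$ seats suffice for failure probability $\alpha$. By (iii), this order is necessary as $\alpha\to0$, for fixed $\kappa$ and $\beta$ and small $\eps$.

\subsection{Signal Pooling and Ranked Ballots}

Let priors be equal. Write $\upool(x)$ for the value of $u^*$ when there is one voter with signal strength $x$. The sum of the signals is a sufficient statistic, so $n$ voters who share their signals obtain the limiting share $\upool(d\sqrt n)$.

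\begin{corollary}[The cost of approval ballots]\label{cor:pool}
Let the electorate be symmetric and the priors equal, and fix $p$ and $\kappa$.
\begin{enumerate}
\item For fixed $n\ge2$ and $d$, we have $u^*<\upool(d\sqrt n)$. Truthful ranked ballots, counted by a suitable positional scoring rule, attain the share $\upool(d\sqrt n)$ as $m\to\infty$.
\item If $n\to\infty$ and $d\sqrt n\to D\in(0,\infty)$, then $u^*\to\upool(D\sqrt{2/\pi})$, and $q_r\to1/2$ for optimal $r$.
\end{enumerate}
\end{corollary}

\citet{BFT} asked whether ranked ballots can beat approval ballots. Part (i) shows that they can in large elections with equal priors, even against the best approval strategies. The constant $2/\pi$ in (ii) is the classical efficiency of the sample median. Theorem~\ref{thm:main}(iii) shows that no way of filling in approval ballots improves on it.

\section{Discussion and Conclusion}\label{sec:discussion}

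For large committees and symmetric electorates, optimal approval voting has a simple form. Voters aim at a quota and set thresholds so that $k$ candidates are expected to meet it. Four limitations remain.

\textbf{Small committees and exact exponents:} Theorem~\ref{thm:main}(i) holds at every size, but the upper bounds need large $m$. We locate the security threshold and the order of the failure exponent near it. We do not determine the exact exponent, and $A^*$ need not attain it.

\textbf{Unequal voters:} With unequal stakes or precisions, Theorem~\ref{thm:decouple} reduces the election to one-candidate problems. We do not solve those problems in closed form.

\textbf{Ties:} We follow the worst-case convention of \citet{BFT}. The guarantee for $A^*$ holds under any tie-breaking rule, but a more favorable rule may allow more than $U$ honest seats.

\textbf{Independence and incentives:} The proofs use independent types and noise, and all voters pursue the common goal. Correlated candidates and malicious voters are outside the model.

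\appendix
\section{Proofs}

\subsection{Tools and Conventions}

Besides textbook inequalities, we use three published results.
\begin{itemize}
\item \emph{Gaussian transport} \citep{Tal}. If $X$ has law $\mu$ and continuous distribution function $F$, then $\E\big(X-\Phi^{-1}(F(X))\big)^2\le2\KL(\mu\,\|\,\mathcal N(0,1))$.
\item \emph{The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality} \citep{Mas}. Take $t$ independent samples from any law on $\R$. The probability that the empirical and true masses of some half-line differ by more than $x$ is at most $2e^{-2tx^2}$.
\item \emph{The Shapley--Folkman lemma} \citep{Starr}. For $C_j\subset\R^2$, every point of $\sum_j\operatorname{conv}C_j$ is a sum of points $z_j\in\operatorname{conv}C_j$ with $z_j\in C_j$ for all but at most two $j$.
\end{itemize}
When bounding an arbitrary profile, we condition on its seed. Each ballot is then a function of its voter's signals. The constants $C,c>0$ may change from line to line, and never depend on $m$, $k$ or the profile.

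\begin{proof}[Proof of Lemma~\ref{lem:cut}]
If every candidate with score at least $r$ is elected, then $N\ge H_r$. Otherwise every elected candidate has score at least $r$, so $N\ge k-M_r$.

Now let $r$ be the lowest score of an elected honest candidate. Then $H_r\ge N$. By the tie-breaking rule, every malicious candidate with score at least $r$ is elected, so $M_r\le k-N$.
\end{proof}

\subsection{The One-Candidate Problem}

Let $\ell_i(x)=e^{d_ix-d_i^2/2}$ be the likelihood ratio of voter $i$'s signal. We write $\ell$ when all $d_i=d$. Let $\piv_i$ be the event that the score reaches $r$ if and only if $i$ approves. In a symmetric electorate, this is the event that exactly $r-1$ other voters approve.

Let $Q$ be a product tilt, with laws $Q_0,Q_1$ given $\theta$. The signals are independent under each of these. Their marginals satisfy $dQ_{i,1}/dQ_{i,0}=\ell_i/\rho_i$ for a constant $\rho_i>0$, which equals $1$ when $Q=P$. With the other rules fixed, the expected payoff is a constant plus $\int b_i\gamma_i\,dQ_{i,0}$, where
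\begin{equation}\label{eq:gain}
\gamma_i(x)=(1-\lambda)\,Q(\theta=1)\,Q_1(\piv_i)\,\frac{\ell_i(x)}{\rho_i}-\lambda\,Q(\theta=0)\,Q_0(\piv_i).
\end{equation}
This function is nondecreasing, so some threshold rule is a best response. The payoff is continuous on the compact set $[-\infty,\infty]^n$ of threshold vectors. Hence, for any stakes and precisions, \emph{the optimum over all local rules is attained by thresholds}.

For the rest of this subsection the electorate is symmetric. When voter $i$ uses the threshold $\tau_i\in\R$, put
\[
\Gamma_i(\tau)=\log\ell(\tau_i)+\log\frac{P_1(\piv_i)}{P_0(\piv_i)} .
\]
This function is smooth, and $\Gamma_i(x,\dots,x)=\Lambda_r(x)$.

\begin{lemma}\label{lem:pivot}
Let $n\ge2$, and suppose $\tau_1=\min_i\tau_i$ and $\tau_2=\max_i\tau_i$. Then $\Gamma_2(\tau)-\Gamma_1(\tau)\ge c(\tau_2-\tau_1)$, where $c>0$ is uniform over bounded sets of $\tau$.
\end{lemma}

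\begin{proof}
The Mills ratio $R(x)=\bPhi(x)/\phi(x)=\int_0^\infty e^{-xs-s^2/2}ds$ has $(\log R)''>0$, since this derivative is a variance. Therefore the functions
\[
f^+(x)=\frac{\bPhi(x-d)}{\bPhi(x)\ell(x)}=\frac{R(x-d)}{R(x)},\qquad
f^-(x)=\frac{\Phi(x-d)}{\Phi(x)\ell(x)}=\frac{R(d-x)}{R(-x)}
\]
have strictly negative derivatives. Write $f_l^\pm=f^\pm(\tau_l)$ and
\[
\Psi_i=\frac{e^{\Gamma_i}}{\prod_l\ell(\tau_l)}
=\E_{P_0}\Big[\prod_{l\ne i}(f_l^+)^{B_l}(f_l^-)^{1-B_l}\,\Big|\,\piv_i\Big].
\]
If $r=1$, then $\Psi_2/\Psi_1=f_1^-/f_2^-$. If $r=n$, then $\Psi_2/\Psi_1=f_1^+/f_2^+$. The claim follows in both cases.

Let $2\le r\le n-1$. For $l\ge3$, put $x_l=\bPhi(\tau_l)/\Phi(\tau_l)$ and $y_l=x_lf_l^+/f_l^-$. Let $e_s$ be the elementary symmetric polynomial of degree $s$. Then
\[
h_s:=\E_{P_0}\Big[\prod_{l\ge3}(f_l^+)^{B_l}(f_l^-)^{1-B_l}\,\Big|\,\sum_{l\ge3}B_l=s\Big]
=\frac{e_s(y)}{e_s(x)}\prod_{l\ge3}f_l^- .
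\]
The ratio $e_s/e_{s-1}$ is homogeneous of degree one. It is nondecreasing in each variable, by Newton's inequality $e_{s-1}^2\ge e_se_{s-2}$ in the remaining variables. Since $y_l\le x_lf_1^+/f_2^-$, we get
\begin{equation}\label{eq:newton}
h_{r-1}/h_{r-2}\le f_1^+/f_2^- .
\end{equation}
Let $\pi_1=P_0(B_1=1\mid\piv_2)$ and $\pi_2=P_0(B_2=1\mid\piv_1)$. The odds of $\pi_i$ equal $\bPhi(\tau_i)/\Phi(\tau_i)$ times the common factor $e_{r-2}(x)/e_{r-1}(x)$, so $\pi_1\ge\pi_2$. Moreover,
\[
\Psi_2=\pi_1f_1^+h_{r-2}+(1-\pi_1)f_1^-h_{r-1},\qquad
\Psi_1=\pi_2f_2^+h_{r-2}+(1-\pi_2)f_2^-h_{r-1}.
\]
Subtracting gives
\[
\Psi_2-\Psi_1=\pi_2(f_1^+-f_2^+)h_{r-2}+(1-\pi_1)(f_1^--f_2^-)h_{r-1}
+(\pi_1-\pi_2)(f_1^+h_{r-2}-f_2^-h_{r-1}).
\]
All three terms are nonnegative, the last by \eqref{eq:newton}. On bounded sets, the first term is at least $c(\tau_2-\tau_1)$ and $\Psi_2$ is bounded. The claim follows from $\Gamma_2-\Gamma_1=\log(\Psi_2/\Psi_1)\ge(\Psi_2-\Psi_1)/\Psi_2$.
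\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Put $a=\logit\lambda-\logit p$.

(i) The common threshold $\tau^*$ earns
\[
\int_{\tau^*}^\infty\big[p(1-\lambda)g_r(x-d)-(1-p)\lambda g_r(x)\big]\,dx .
\]
The integrand is negative below $\tau^*$ and positive above it. So this rule strictly beats both always accepting and always rejecting.

Take any optimal rules. Suppose $y$ voters approve almost surely, and $z$ voters cast each of the two votes with positive probability. These numbers are the same under $P_0$ and $P_1$. The outcome is not constant, so $y\le r-1$ and $y+z\ge r$. For every $i$, the number of approvals by the other voters takes each integer value in $[y,y+z-1]$ with positive probability. In particular, $\piv_i$ has positive probability under both types.

By \eqref{eq:gain}, each rule is then almost everywhere a finite threshold, and $\Gamma_i(\tau)=a$ for all $i$. Lemma~\ref{lem:pivot} forces the thresholds to be equal. Their common value solves $\Lambda_r(x)=a$, so it is $\tau^*$.

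(ii) Put $\eps=\TV(Q,P)$. All estimates below are uniform over the given compact set of $(p,\lambda)$. Payoffs lie in an interval of length one, so we may assume that $\eps$ is smaller than a suitable constant.

We have $\TV(Q_b,P_b)=O(\eps)$ for $b=0,1$. Also
\[
\rho_i=\frac{\E_{Q_0}[\ell(X_i)\one\{X_i\le0\}]}{Q_1(X_i\le0)}=1+O(\eps),
\]
because the numerator and denominator are both $\Phi(-d)+O(\eps)$.

By (i) and compactness, threshold vectors with $\max_i|\tau_i-\tau^*|\ge1$ lose at least a positive constant under $P$. So every threshold vector $\tau$ that is optimal under $Q$ has $\max_i|\tau_i-\tau^*|<1$. Take such a vector. Its pivot probabilities under $Q_0$ and $Q_1$ are bounded below, so each $\gamma_i$ is strictly increasing and has a zero. By optimality, replacing $\tau_i$ by this zero changes $i$'s vote only on a $Q$-null set. After all these replacements, $\tau$ is still optimal, and $\gamma_i(\tau_i)=0$ for all $i$. Comparing $Q$ with $P$ in \eqref{eq:gain} gives
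\[
\Gamma_i(\tau)=a+O(\eps)\qquad\text{for all }i .
\]
By Lemma~\ref{lem:pivot}, the thresholds are within $O(\eps)$ of one another. Hence $\Lambda_r(\tau_i)=a+O(\eps)$. Since $\Lambda_r'\ge d$, we obtain $|\tau_i-\tau^*|=O(\eps)$.

Now move the thresholds to $\tau^*$ one at a time. The $i$-th move changes the rule on an interval of $Q_{i,0}$-mass $O(\eps)$. On this interval the function \eqref{eq:gain}, computed at the current thresholds, is $O(\eps)$. Indeed, each of its factors is within $O(\eps)$ of its value for $Q=P$ with $x$ and all thresholds equal to $\tau^*$, and there the function vanishes. Each of the $n$ moves therefore changes the expected payoff by $O(\eps^2)$.
\end{proof}

\subsection{Repetition for a Fixed Electorate}

For a product tilt $Q$, put $\mathcal K(Q)=\sum_{b=0}^1Q(\theta=b)\KL(Q_b\,\|\,P_b)$.

\begin{lemma}\label{lem:tilt}
For a symmetric electorate and $p\in[\eta,1-\eta]$, every product tilt satisfies $\TV(Q,P)^2\le C\,\mathcal K(Q)$, where $C$ depends only on $n,d,\eta$.
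\end{lemma}

\begin{proof}
Let $L=dP_1/dP_0$, so that $\E_{P_0}L^2=e^{nd^2}$. The tilt depends only on the signals. Hence it multiplies the odds of $\theta=1$ by
\[
\rho=\E_{Q_0}L=1/\E_{Q_1}[1/L].
\]
By symmetry between the two types, assume $\rho\le1$. Then $Q(\theta=0)\ge\eta$, so $\KL(Q_0\|P_0)\le\mathcal K(Q)/\eta$.

Put $q=dQ_0/dP_0$. We use the Cauchy--Schwarz inequality twice, and then the bound $\E_{P_0}(\sqrt q-1)^2\le\KL(Q_0\|P_0)$:
\[
\sqrt\rho=\big(\E_{P_0}[Lq]\,\E_{P_0}L\big)^{1/2}\ge\E_{P_0}[L\sqrt q]
\ge1-e^{nd^2/2}\big(\E_{P_0}(\sqrt q-1)^2\big)^{1/2}\ge1-C\sqrt{\mathcal K(Q)} .
\]
So $|Q(\theta=1)-p|\le1-\rho\le C\sqrt{\mathcal K(Q)}$. Finally,
\[
\TV(Q,P)\le|Q(\theta=1)-p|+\sum_bQ(\theta=b)\TV(Q_b,P_b),
\]
and the last sum is at most $\sqrt{\mathcal K(Q)}$ by the inequalities of Pinsker and Jensen.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Fix a sequence $J=(J_1,\dots,J_t)$ of candidates, where $t\ge0$. Put $Y_J=\prod_{s\le t}(1+f_{J_s}/2)$, and define $\widetilde\E[\,\cdot\,]=\E[Y_J\,\cdot\,]/\E Y_J$. The density $Y_J/\E Y_J$ is at most $3^t$. We first show that
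\begin{equation}\label{eq:step}
\sum_j\widetilde\E f_j\le Ct .
\end{equation}
The candidates in $J$ contribute at most $t$.

Let $Z_i=(B_{iJ_s},B^*_{iJ_s})_{s\le t}$. This is a function of voter $i$'s signals, and $Z=(Z_1,\dots,Z_n)$ takes at most $4^{nt}$ values. Fix $j\notin J$. Then $Y_J$ is a function of $(\theta_{-j},Z)$. So conditional laws given $(\theta_{-j},Z)$ are the same under $\E$ and $\widetilde\E$.

Given $\theta_{-j}$, the vectors $X_{i,-j}$ are independent of one another and of $(\theta_j,X_{\cdot j})$. Now condition also on $Z=z$. The law $Q^j$ of $(\theta_j,X_{\cdot j})$ is then the product tilt with
\[
K_i(x)=\Pr[Z_i=z_i\mid\theta_{-j},X_{ij}=x],
\]
and the votes on $j$ are generated by the local rules $b_i(x)=\Pr[B_{ij}=1\mid\theta_{-j},X_{ij}=x,Z_i=z_i]$. The hypothesis and Lemma~\ref{lem:tilt} give
\[
\widetilde\E f_j\le C\,\widetilde\E\,\mathcal K(Q^j)
=C\,\widetilde\E\,\KL\big(P_{X_{\cdot j}\mid\theta,Z}\,\big\|\,P_{X_{\cdot j}\mid\theta}\big).
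\]
Here $\theta$ is the vector of all types, and the conditional laws are those of the original election.

The columns $X_{\cdot j}$ are independent given $\theta$. So the sum over $j$ of these relative entropies is at most $\KL(P_{X\mid\theta,Z}\|P_{X\mid\theta})=\log(1/P(Z\mid\theta))$. By Jensen's inequality,
\[
\widetilde\E\log\frac1{P(Z\mid\theta)}\le\log\Big(3^t\,\E\frac1{P(Z\mid\theta)}\Big)\le\log(3^t4^{nt}).
\]
This proves \eqref{eq:step}.

Put $\bar f=\frac1m\sum_jf_j$ and $\mu_t=\E(1+\bar f/2)^t=m^{-t}\sum_J\E Y_J$. By \eqref{eq:step}, $\mu_{t+1}\le(1+Ct/m)\mu_t$, and so $\mu_t\le e^{Ct^2/m}$. For $0<x\le m$, Markov's inequality gives
\[
\Pr[\bar f\ge x/m]\le\mu_t\Big(1+\frac{x}{2m}\Big)^{-t}\le\exp\Big(\frac{Ct^2}m-\frac{tx}{4m}\Big).
\]
With $t=\lfloor x/(8C)\rfloor$, this is at most $e^{1/8}e^{-x^2/(64Cm)}$. For $x>m$ the probability is zero.
\end{proof}

\subsection{Repetition for an Arbitrary Electorate}

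In the one-candidate problem, write $\Pi_{r,\lambda}$ for the payoff and $v(r,\lambda)$ for its optimal expectation. Both lie in $[-\lambda,1-\lambda]$, so they differ by at most one.

\begin{lemma}[Disclosure]\label{lem:leak}
Suppose each voter $i$ produces her vote $B_i$ and a finite-valued message $Z_i$ from $X_i$ and independent private randomness. Let $I_i=I(X_i;Z_i\mid\theta)$ be the conditional mutual information. Then
\[
\E\sup_{r,\lambda}\big(\E[\Pi_{r,\lambda}\mid Z]-v(r,\lambda)\big)^+\le\Big(\sum_i(e^{d_i^2}-1)\sqrt{I_i}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Here $P$ denotes the joint law of $(\theta,X,B,Z)$. We construct a nearby law $P'$ under which $Z$ is merely shared randomness. The construction starts from the more likely type. We describe it for $p\le1/2$; otherwise, exchange the types and replace $X_i$ by $d_i-X_i$. Thus $I(X_i;Z_i\mid\theta=0)\le2I_i$.

Let $F_{i,z}$ be the distribution function of $X_i$ given $\theta=0$ and $Z_i=z$. It is continuous. Put
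\[
X_i'=\Phi^{-1}\big(F_{i,Z_i}(X_i)\big).
\]
Under $P_0$, the variable $X_i'$ is standard normal and independent of $Z_i$. Gaussian transport, averaged over $Z_i$, gives $\E_{P_0}(X_i-X_i')^2\le4I_i$.

The law $P_1$ has density $\prod_i\ell_i(X_i)$ with respect to $P_0$. Let $P'$ have the same prior as $P$, let $P_0'=P_0$, and let $P_1'$ have density $\prod_i\ell_i(X_i')$ with respect to $P_0$. Under $P_1'$:
\begin{itemize}
\item the voters remain independent;
\item $X_i'$ has law $\mathcal N(d_i,1)$ and is independent of $Z_i$;
\item the law of $Z_i$, and the law of $B_i$ given $(X_i',Z_i)$, are the same as under $P_0$.
\end{itemize}
So under $P'$, given $Z=z$, the voters apply local rules to signals $X_i'$ in the original one-candidate problem. Hence
\[
\E_{P'}\big[(\Pi_{r,\lambda}-v(r,\lambda))\one\{Z=z\}\big]\le0\qquad\text{for all }z,r,\lambda .
\]
The same expectation under $P$ is therefore at most $|P-P'|(Z=z)$, where $|P-P'|$ is the variation measure. Summing over $z$ bounds the left side of the lemma by
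\[
2\TV(P,P')=2p\TV(P_1,P_1')\le\sqrt{\KL(P_1\|P_1')/2}.
\]
Finally, $\E_{P_0}[X_i-X_i']=0$, and $\ell_i(X_i)$ has variance $e^{d_i^2}-1$ under $P_0$. So
\begin{align*}
\KL(P_1\|P_1')&=\sum_id_i\,\E_{P_1}[X_i-X_i']
=\sum_id_i\,\E_{P_0}\big[(X_i-X_i')(\ell_i(X_i)-1)\big]\\
&\le2\sum_id_i\sqrt{e^{d_i^2}-1}\sqrt{I_i}\le2\sum_i(e^{d_i^2}-1)\sqrt{I_i}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
Unanimous approval meets every cutoff in $\mathcal R$. So $v_j(0,\lambda)\le v_j(r,\lambda)$, and $V=V_r$ for some $r>0$. For this $r$ the voters can always reject, so $V\ge0$.

(i) Fix this $r$. Let $C_j\subset[0,1]^2$ be the compact set of pairs
\[
\big(\Pr[\theta_j=1,S_j\ge r],\ \Pr[\theta_j=0,S_j\ge r]\big)
\]
attained by thresholds on candidate $j$. Then $v_j(r,\lambda)$ is the maximum of $(1-\lambda)y-\lambda z$ over $(y,z)\in C_j$. By the minimax theorem,
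\[
V=\max\Big\{\min\{y,k-z\}:(y,z)\in\sum_j\operatorname{conv}C_j\Big\}.
\]
Apply the Shapley--Folkman lemma to a maximizer, and let nobody approve the at most two exceptional candidates. This gives a separate profile with $\E H_r\ge V-2$ and $\E M_r\le k-V$. Each count is a sum of $m$ independent indicators. Hoeffding's inequality and Lemma~\ref{lem:cut} give the claim.

(ii) \emph{Step 1: sampling.} Draw $t=\lceil m^{1/3}\rceil$ candidates $J_1,\dots,J_t$, uniformly and independently of each other and of the election. Put $Z_i=(B_{iJ_s})_{s\le t}$. Let $\mathcal G$ be the finite $\sigma$-field generated by $J$, $Z$ and the types of the sampled candidates. Write $\Pi^j_{r,\lambda}=(\theta_j-\lambda)\one\{S_j\ge r\}$, and put
\[
\widehat W_{r,\lambda}=\frac mt\sum_{s\le t}\Pi^{J_s}_{r,\lambda},\qquad
\mathcal E=\sup_{r,\lambda}\big|W_{r,\lambda}-\widehat W_{r,\lambda}\big| .
\]
We have $W_{r,\lambda}=(1-\lambda)H_r-\lambda M_r$. The ratios $H_r/m$ and $M_r/m$ are masses of half-lines under the empirical law of the numbers $(2\theta_j-1)(1+S_j)$. The DKW inequality, applied conditionally on the election, gives
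\[
\E\mathcal E\le m\int_0^\infty2e^{-2tx^2}dx=m\sqrt{\pi/(2t)} .
\]
Since $\widehat W_{r,\lambda}$ is $\mathcal G$-measurable, for all $r$ and $\lambda$ simultaneously,
\[
W_{r,\lambda}\le\widehat W_{r,\lambda}+\mathcal E\le\E[W_{r,\lambda}\mid\mathcal G]+\E[\mathcal E\mid\mathcal G]+\mathcal E .
\]
Put $R_j=\sup_{r,\lambda}\big(\E[\Pi^j_{r,\lambda}\mid\mathcal G]-v_j(r,\lambda)\big)^+$, so that $R_j\le1$. If $N_A\ge1$, use \eqref{eq:lagrange} at the cutoff of Lemma~\ref{lem:cut}, with the $\lambda$ that attains $V_r$. We obtain
\begin{equation}\label{eq:decomp}
(N_A-V)^+\le\mathcal E+\E[\mathcal E\mid\mathcal G]+\sum_jR_j .
\end{equation}
This also holds if $N_A=0$.

\emph{Step 2: disclosure.} Fix $J$. The sampled candidates contribute at most $t$ to $\sum_jR_j$. Let $j\notin J$. By Jensen's inequality, conditioning on $(\theta_{-j},Z)$ in place of $\mathcal G$ can only increase $\E R_j$. Given $\theta_{-j}$, the vectors $X_{i,-j}$ act as independent private randomness, so Lemma~\ref{lem:leak} applies.

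Put $I_{ij}=I(X_{ij};Z_i\mid\theta)$ and $a_i=\max_j(e^{d_{ij}^2}-1)$. The bound in Lemma~\ref{lem:leak} is concave in the informations, so averaging over $\theta_{-j}$ gives
\[
\E R_j\le\Big(\sum_ia_i\sqrt{I_{ij}}\Big)^{1/2}.
\]
Voter $i$'s signals are independent given $\theta$, and $Z_i$ has $t$ bits. Hence $\sum_jI_{ij}\le t\log2\le t$. Also $\sum_ia_i\le e^{D^2}$. Using concavity again,
\[
\sum_j\E R_j\le t+m\,e^{D^2/2}(t/m)^{1/4}.
\]
Now take expectations in \eqref{eq:decomp}, and use $m^{1/3}\le t\le2m^{1/3}$:
\[
\E(N_A-V)^+\le m\sqrt{2\pi/t}+t+m\,e^{D^2/2}(t/m)^{1/4}\le\big(5+2e^{D^2/2}\big)m^{5/6}.\qedhere
\]
\end{proof}

\subsection{Optimality and Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $A^*=A_r$. The counts $H_r$ and $M_r$ are sums of independent indicators, with means $U$ and $k-U$. We may assume $x\le U$. The Chernoff and Bernstein bounds give
\[
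\Pr[H_r<U-x]\le e^{-x^2/(2U)},\qquad
\Pr[M_r>k-U+x]\le e^{-x^2/(2(k-U+x/3))}.
\]
Both are at most $e^{-x^2/(2k)}$. Apply Lemma~\ref{lem:cut}.

(ii) Consider a summand in the equation for $\lambda_r$ in Definition~\ref{def:quota}. It tends to $1$ as $\lambda_r\to0$, and to $0$ as $\lambda_r\to1$, uniformly over $p_j\in[\eta,1-\eta]$. Since $k/m\in[\eta,1-\eta]$, the price $\lambda_r$ lies in a compact subset of $(0,1)$ that depends only on $n,d,\eta$. The thresholds $\tau_j$ are therefore bounded. It follows that
\begin{equation}\label{eq:edge}
U\ge cm,\qquad \E[k-M_0]=k-\sum_j(1-p_j)\le U-cm .
\end{equation}
For the second bound, note that $k-U_r=\sum_j(1-p_j)\bG_r(\tau_j)$, and that $\bG_r(\tau_j)$ is bounded away from $1$.

Fix $1\le r\le n$. Let $B^*$ and $S^*$ be the ballots and scores that $A_r$ produces on the same signals. Put
\[
\Delta_j=(\theta_j-\lambda_r)\big(\one\{S_j\ge r\}-\one\{S_j^*\ge r\}\big),\qquad
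W^*=\sum_j(\theta_j-\lambda_r)\one\{S^*_j\ge r\}.
\]
Then $\E W^*=U_r-\lambda_rk$, so \eqref{eq:lagrange} becomes
\begin{equation}\label{eq:compare}
\min\{H_r,k-M_r\}\le U_r+\sum_j\Delta_j+(W^*-\E W^*).
\end{equation}
By Proposition~\ref{prop:one}(ii), we may apply Proposition~\ref{prop:rep} with $f_j=\Delta_j$. Hoeffding's inequality applies to $W^*$. So the left side of \eqref{eq:compare} reaches $U+x$ with probability at most $3e^{-cx^2/m}$.

The same bound holds for $r=0$, by \eqref{eq:edge} and Hoeffding's inequality for $M_0$. Lemma~\ref{lem:cut} and a union bound over $r=0,\dots,n$ complete the proof.

(iii) We first check that $V=U$. Let $1\le r\le n$. For every $\lambda$, the profile $A_r$ has $\lambda k+\E W_{r,\lambda}=U_r$. Thus $V_r\ge U_r$. At $\lambda=\lambda_r$, Proposition~\ref{prop:one}(i) shows that $A_r$ attains every $v_j(r,\lambda_r)$. Thus $V_r=U_r$, and $V=U$.

If $nd^2\le\frac8{27}\log m$, Theorem~\ref{thm:decouple}(ii) gives the bound $(5+2m^{4/27})m^{5/6}\le7m^{53/54}$.

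Otherwise, take $r=\lceil n/2\rceil$ and the common threshold $d/2$. Comparing the Gaussian measure of a square with that of its inscribed disc gives $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$, that is, $4\Phi(x)\bPhi(x)\le e^{-x^2/2}$. By Chernoff's bound, a candidate of either type is misclassified with probability at most
\[
\big(4\Phi(d/2)\bPhi(d/2)\big)^{n/2}\le e^{-nd^2/16}\le m^{-1/54}.
\]
Hence $v_j(r,\lambda)\ge(1-\lambda)p_j-m^{-1/54}$, and so $U\ge\min\{k,\sum_jp_j\}-m^{53/54}$. Every profile has $N_A\le\min\{k,\sum_j\theta_j\}$. Therefore
\[
\E(N_A-U)^+\le m^{53/54}+\E\Big|\sum_j(\theta_j-p_j)\Big|\le m^{53/54}+\tfrac12\sqrt m\le7m^{53/54}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Fix $1\le r\le n$, keep the notation of the previous proof, and put $T_j=\sum_i|B_{ij}-B^*_{ij}|\le n$.

In the one-candidate problem, the local rules form a weak-$*$ compact subset of $L^\infty(\R)^n$. The quantity $\E\Delta_j$ is a polynomial in the numbers $\E_{P_0}b_i$ and $\E_{P_1}b_i$. The quantity $\E T_j$ is affine in the rules, because $B^*_{ij}\in\{0,1\}$ is a function of $X_{ij}$. Both are jointly continuous in the rules and in $(p_j,\lambda_r)$, which ranges over a compact set.

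By Proposition~\ref{prop:one}(i), there is therefore $c_\delta\in(0,1)$ such that $\E T_j\ge\delta/4$ implies $\E\Delta_j\le-c_\delta$. Choose one $c_\delta$ for all $r$, and put $s=c_\delta/n$. Then all local rules satisfy $\E_{P^j}[\Delta_j+sT_j]\le s\delta/4$. Since $\Delta_j+sT_j\in[-1,2]$, under a product tilt we get
\[
\E_Q[\Delta_j+sT_j]\le\frac{s\delta}4+3\TV(Q,P^j)\le\frac{s\delta}2+\frac9{s\delta}\TV(Q,P^j)^2 .
\]
Apply Proposition~\ref{prop:rep} to $f_j=\frac12(\Delta_j+sT_j-s\delta/2)$, and Hoeffding's inequality to $W^*$. Outside an event of probability $Ce^{-cm}$, for every $r=1,\dots,n$,
\[
\sum_j(\Delta_j+sT_j)\le\tfrac58s\delta m,\qquad W^*-\E W^*\le\tfrac18s\delta m .
\]
Then \eqref{eq:compare} gives
\[
\min\{H_r,k-M_r\}\le U_r+\tfrac34s\delta m-s\sum_jT_j .
\]
Take $\eps\le s\delta/4$ small enough. By \eqref{eq:edge}, $U-\eps m>0$. Also $k-M_0<U-\eps m$, outside another exponentially unlikely event. So if $N_A\ge U-\eps m$, the cutoff $r$ of Lemma~\ref{lem:cut} lies in $\{1,\dots,n\}$, and
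\[
(U-U_r)+s\sum_jT_j\le s\delta m .
\]
Both terms on the left are nonnegative and $s\le1$. Hence $U-U_r\le\delta m$ and $\sum_jT_j\le\delta m$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:peaks}]
Put $\bG_0=1$, $\bG_{n+1}=0$, $\tau^{(0)}=\infty$ and $\tau^{(n+1)}=-\infty$. Lemma~\ref{lem:cut} and the law of large numbers give
\[
\kappa\,u(\tau)=\max_{0\le r\le n+1}\min\big\{p\,\bG_r(\tau-d),\ \kappa-(1-p)\bG_r(\tau)\big\}.
\]
The function $\bG_r$ strictly decreases in $r$, and hence so does $\tau^{(r)}$. For $\tau^{(r+1)}\le\tau\le\tau^{(r)}$, the formula reduces to
\[
\kappa\,u(\tau)=\max\big\{\kappa-(1-p)\bG_r(\tau),\ p\,\bG_{r+1}(\tau-d)\big\}.
\]
This is the maximum of a nondecreasing and a nonincreasing function, so it has no strict local maximum inside the interval.

For $r\ge1$, the first function is strictly increasing, and at $\tau^{(r)}$ it equals $\kappa u_r$ and is strictly larger than the second. For $r\le n-1$, the second function is strictly decreasing, and at $\tau^{(r+1)}$ it is strictly larger than the first. So each of $\tau^{(1)},\dots,\tau^{(n)}$ is a strict local maximum.
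\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cardinal}]
Under $A_r$, each ballot has length $\operatorname{Bin}(m,q_r)$.

(i) A voter's cardinal ballot and her ballot under $A_r$ are nested. They therefore differ in $O(\sqrt m)$ entries in expectation. Changing one entry changes $H_r$ and $M_r$ by at most one. Under $A_r$, these counts have means $U$ and $k-U$, and variances at most $m$. Lemma~\ref{lem:cut} gives the claim.

(ii) Choose $\delta>0$ smaller than $(q_r-q)/2$ for every optimal $r$, and smaller than $\kappa(u^*-u_r)$ for every other $r$. Alternative (ii) of Theorem~\ref{thm:unique} then requires an optimal $r$ for which voter 1's ballot under $A_r$ has length at most $(q+\delta)m$. This event is exponentially unlikely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sincere}]
Voter 1's posterior log-odds on $j$ are $\logit p_j+\log\ell(X_{1j})$. Under $A_r$, she approves $j$ exactly when they exceed
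\[
\logit p_j+\log\ell(\tau_j)=\logit\lambda_r-(\Lambda_r-\log\ell)(\tau_j).
\]
For $n\ge2$, the function $\Lambda_r-\log\ell$ has positive derivative, and $\tau_j$ strictly decreases in $p_j$. So the levels $y$ and $y'$ for the priors $p$ and $p'$ satisfy $y<y'$. Since $\lambda_r$ lies in a compact set, they are bounded and $y'-y\ge c$.

Let $\bar y$ be their midpoint. Consider two groups: the candidates with prior $p$ and log-odds in $(y,\bar y)$, and those with prior $p'$ and log-odds in $(\bar y,y')$. Outside an exponentially unlikely event, both groups have at least $cm$ members, for every $r$.

Under $A_r$, voter 1 approves the first group and omits the second. A sincere ballot that approves anyone in the first group approves everyone in the second. It therefore differs from the ballot under $A_r$ in at least $cm$ entries. Apply Theorem~\ref{thm:unique} with $\delta<c$.
\end{proof}

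\begin{proof}[Proof of Corollary~\ref{cor:security}]
Parts (i) and (ii) follow from Theorem~\ref{thm:main} and Markov's inequality.

For (iii), note that
\[
\logit u_r=\logit p+\log\frac{\bG_r(\tau^{(r)}-d)}{\bG_r(\tau^{(r)})}.
\]
The ratio strictly increases with the threshold, because $\Lambda_r$ does. The threshold $\tau^{(r)}$ strictly increases with $p$. So at the prior $p'$ given by $\logit p'=\logit p-\gamma$, we have $u^*<1-\beta$.

Fix a profile, as a function of the signals, and let $F$ be the event that it fails. Let $P$ and $P'$ be the laws of the election with priors $p$ and $p'$. By (ii), $P'(F)=1-o(1)$, uniformly over profiles. The function $\log(1+e^x)$ has second derivative at most $1/4$, so the relative entropy between the two laws of one type is at most $\gamma^2/8$. Data processing now gives
\[
P'(F)\log\frac1{P(F)}-\log2\le\KL(P'\|P)\le\frac{\gamma^2m}8 .\qedhere
\]
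\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
(i) Consider events of probability $\kappa$ determined by the signals on one candidate. By the Neyman--Pearson lemma, the half-space $\{\sum_iX_i>s\}$ of probability $\kappa$ has the largest intersection with $\{\theta=1\}$, uniquely up to null sets. For $n\ge2$, the event that the $r$-th highest signal exceeds $\tau^{(r)}$ differs from this half-space on a set of positive measure. Hence $u_r<\upool(d\sqrt n)$ for every $r$.

Let $F(x)=p\Phi(x-d)+(1-p)\Phi(x)$ be the distribution function of one signal. Give $F^{-1}(a/(m+1))$ points to the candidate whom a voter ranks $a$-th from the bottom. By the Glivenko--Cantelli theorem, for each $\delta>0$, the fraction of candidates whose total differs from $\sum_iX_{ij}$ by more than $\delta$ tends to zero. Lemma~\ref{lem:cut} holds for arbitrary real scores. At the cutoff $s$, it gives $N/k\ge\upool(d\sqrt n)-o(1)$ in probability.

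(ii) Put $\iota=\phi/\sqrt{\Phi\bPhi}$, with $\iota(\pm\infty)=0$. P\'olya's inequality $4\Phi(x)\bPhi(x)\ge e^{-2x^2/\pi}$ shows that $\iota$ is continuous on $[-\infty,\infty]$ and has its unique maximum $\sqrt{2/\pi}$ at $0$. Also, $\upool$ strictly increases from $\upool(0)=p$, because a stronger signal raises the threshold and so admits fewer malicious candidates.

Take any sequence of quotas $r_n$, and pass to a subsequence along which $\tau^{(r_n)}\to\tau\in[-\infty,\infty]$. We claim that $u_{r_n}\to\upool(D\iota(\tau))$.

If $\tau$ is finite, the scores of honest and malicious candidates are asymptotically normal. Their variances are asymptotically equal, and their means are $D\iota(\tau)+o(1)$ standard deviations apart. This gives the claim.

Suppose $\tau$ is infinite, and let $B$ be one vote. Since $(\ell(X)-1)/d\to X$ in $L^2(P_0)$, the $\chi^2$-divergence between the two laws of $B$ is
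\[
\big\|\E_{P_0}[\ell(X)-1\mid B]\big\|_2^2=d^2\big(\iota(\tau^{(r_n)})+o(1)\big)^2=o(1/n).
\]
So the total variation distance between the two score distributions tends to zero, and $u_{r_n}\to p$. This proves the claim.

For $r_n=\lceil n/2\rceil$, the law of large numbers forces $\tau^{(r_n)}\to0$. Hence $u^*\to\upool(D\sqrt{2/\pi})$. Every sequence of optimal quotas must then have $\tau^{(r_n)}\to0$, and so $q_{r_n}\to1/2$.
\end{proof}

\end{document}
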